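# Saturation Capacity of Feedforward Neural Networks with Binary Weights and Integer Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*— A network with *binary* weights and *integer* thresholds cannot store arbitrarily many bounded real-valued samples, however many hidden units it has. The level at which its capacity saturates is determined for samples with $N$ independent, symmetric, continuous coordinates of mean absolute value $\mu$. First, it is shown that two-layer networks implement a random dichotomy of $(2-\varepsilon)\mu N2^N$ samples, and all dichotomies of $(1-\varepsilon)\mu N2^N$ samples, with a number of hidden units polynomial in these quantities. Second, a dimension count shows that no number of hidden units improves either constant. The saturation capacity is therefore $(2+o(1))\mu N2^N$, and it is a sharp transition point. A second hidden layer raises the saturation capacity to $(\Theta(N))^N$, and no further layers change this order.**

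***Index Terms*— Binary weights, capacity, feedforward neural networks, integer thresholds, random subset sums.**

## I. Introduction

The capacity of a class of networks is the number of random samples that it can sort into two randomly assigned classes. A neuron with $N$ analog weights has capacity $2N$, as shown by Cover [5]. A two-layer network with $W$ analog weights has capacity $\Omega(W)$ at every width, as shown by Baum [3]. A neuron with binary weights still has capacity linear in $N$ [11], and the constant has been identified subject to numerical conditions [6], [9]. Ji and Psaltis [10] studied $(N-2L-1)$ networks with real inputs, weights $\pm1$, and integer thresholds. They proved that the capacity is $O(W)$, and that it is $\Omega(W/\ln W)$ when $L=o(N^{1/8})$.

We ask what happens in their model when hidden units are free. With real thresholds the capacity would be infinite, since a single weight vector already gives distinct projections to all the samples. With integer thresholds, only finitely many hyperplanes cross the bounded region that contains the samples. The capacity must therefore stop growing with $L$. At what level does it stop?

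We show that for two-layer networks this level is

$$C_\infty=(2+o(1))\,\mu N2^N,$$

where $\mu$ is the mean absolute value of an input coordinate. No other feature of the input density enters the leading term. For the density simulated in [10], uniform on $\frac12\le|x|\le1$, the value is $(\frac32+o(1))N2^N$. With two or more hidden layers, the level lies between $(cN)^N$ and $(KN)^N$ for constants $c,K>0$.

We know of no earlier evaluation of either quantity. The closest work is by Yayla *et al.* [16], who allow real thresholds. They show that binary networks with one hidden layer are universal on binary inputs but not on real inputs, and that two hidden layers restore universality. Their obstruction is a special configuration of four points, and it does not bound the capacity on random samples. Draghici [7] relates the range of integer weights to the distance between classes. Mertens and Engel [14] study the VC dimension of binary neurons and tree networks.

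The main difficulty is to prove that the responses of the hidden units to random samples are linearly independent, up to the largest possible number of samples. Such results are known for monomial features [1], [2]. Here each response vector has exponentially many entries, all step functions of only $N$ random numbers, and general position does not hold almost surely. Our proof uses the fact that hyperplanes with different thresholds occur at very different spacings.

Table I collects the notation, and Section II defines the capacity. Sections III and IV give the lower and upper bounds. Section V treats deeper networks. The longer proofs are in the Appendixes.

**TABLE I. List of Notations**

| Notation | Explanation |
|---|---|
| $h$, $P$ | density of one coordinate, and distribution of a sample |
| $\mu$ | mean absolute value of one coordinate |
| $R$ | thresholds are integers in $[-RN,RN]$ |
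| $\kappa$, $D$ | $\kappa=\min(\mu,R)$ and $D=\kappa N2^N$ |
| $H=(w,t)$, $\varphi_H$ | a hidden unit and its output $\operatorname{sgn}(w\cdot x-t)$ |
| $C_\infty$ | saturation capacity of two-layer networks |
| $c$, $K$ | positive constants, which may change from line to line |

## II. Definition of the Saturation Capacity

An $(N-2L-1)$ network computes

$$\operatorname{sgn}\Big(\sum_{l=1}^{2L}v_l\operatorname{sgn}(w_l\cdot x-t_l)\Big),\qquad v_l\in\{\pm1\},\quad w_l\in\{\pm1\}^N,\quad t_l\in\mathbb Z, \tag{1}$$

where $\operatorname{sgn}(u)=1$ for $u>0$ and $-1$ otherwise. As in [10], we require $|t_l|\le RN$ for a constant $R>0$. We also allow $R=\infty$, which is the case quoted in Section I.

The samples are independent with distribution $P$. Their coordinates are independent, with a fixed density $h$ that is even, vanishes outside $[-b,b]$, and has bounded variation. Consequently $h$ is bounded, and it exceeds a positive constant on some interval. Also, translation by a vector $v$ changes $P$ by $O(\|v\|_1)$ in total variation. We put

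$$\mu=\int|u|h(u)\,du,\qquad \kappa=\min(\mu,R),\qquad D=\kappa N2^N. \tag{2}$$

*Definition 1. The Saturation Capacity:* Give $M$ samples independent uniform labels $y_i=\pm1$. Then $C_\infty$ is the largest $M$ for which, with probability at least $1-\delta$, some network (1) of some width $L$ implements the labels.

Our results hold for every $\delta\in[2^{-N},\frac12]$. Throughout, $0<\varepsilon<1$ is fixed, $N$ is sufficiently large, and constants depend only on $h$, $R$, and $\varepsilon$.

We often use the bounded differences inequality [13]. If changing any one of $n$ independent variables changes $F$ by at most $a$, then

$$\Pr(|F-\mathbf EF|\ge u)\le2\exp(-2u^2/na^2). \tag{3}$$

## III. Evaluation of the Lower Bound

We first reduce the construction of a network to the isolation of individual samples. We then bound the probability that one sample cannot be isolated, and finally treat all the samples together.

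### A. Construction of the Network

A *combination* is a sum $f=\sum_Ha_H\varphi_H$ with real coefficients, taken over units with $|t|\le\kappa N$. Its *cost* is $\sum|a_H|$, and its *support* is the set of units with $a_H\ne0$.

Suppose that a combination of cost $2^{O(N)}$ satisfies

$$y_if(X_i)\ge1\quad\text{for all samples }X_i. \tag{4}$$

Its support has at most $n_*=(2\kappa N+1)2^N$ units. Multiply $f$ by $2n_*$ and round each coefficient to the nearest even integer. Rounding changes each value by at most $n_*$, so the signs on the samples are preserved.

An integer coefficient is realized by repeating its unit with output weight $+1$ or $-1$. Cancelling pairs of units may be added freely. Thus (4) yields a network (1) for every $L\ge2^{KN}$.

*Definition 2. Isolation:* A point $x$ is *isolated from a set $S$ at cost $B$* if some combination $f$ of cost at most $B$ vanishes on $S$ and has $|f(x)|\ge1$.

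Dividing by $f(x)$, we may always arrange that $f(x)=1$.

### B. Probability of Error for a Single Sample

Call a unit *outer* if $\varepsilon\kappa N/4\le t\le(1-\varepsilon/4)\kappa N$. We begin with the outer units alone and hold the others in reserve.

Let $\psi(\lambda)=\mathbf E\ln(2\cosh\lambda x_1)$. Its derivative $\mathbf E[x_1\tanh\lambda x_1]$ increases from $0$ to $\mu$ on $[0,\infty)$. For $t$ in the outer range, define $\lambda(t)$ and $\rho(t)$ by

$$N\psi'(\lambda)=t,\qquad \rho(t)=\exp(N\psi(\lambda)-\lambda t).$$

Since $\ln(2\cosh u)>u\tanh u$, we have, uniformly in this range,

$$c\le\lambda(t)\le K,\qquad \rho(t)\ge e^{cN},\qquad \frac{d}{dt}\ln\rho(t)=-\lambda(t). \tag{5}$$

Roughly, $1/\rho(t)$ is the spacing of the hyperplanes with threshold $t$ near a typical sample. Set

$$T=\lceil N^{0.85}\rceil,\qquad \Lambda=\exp(N^{0.9}),\qquad \Theta=\Lambda^{-10},\qquad \beta=\exp(-N^{0.1}).$$

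Let $t$ be an integer in the outer range. An integer combination of outer units is *rich at $t$* if all thresholds in its support are at least $t$, and at least $\varepsilon T2^N/10$ units of its support have thresholds in $[t,t+T)$.

Let $\chi(u)=\max(0,1-|u|)$ and $\chi_r(u)=\chi(u/r)/r$. For a combination with support $\mathcal H$, the function

$$F_r(x)=\sum_{(w,t')\in\mathcal H}\chi_r(w\cdot x-t')$$

measures the density of its hyperplanes near $x$ at resolution $r$.

*Lemma 1:* For a combination rich at $t$, we have $F_\Theta(x)\ge\rho(t)/\Lambda$ outside a set of $P$-probability at most $2\beta$.

The proof is in Appendix I. The lemma is a continuous relative of the forbidden intersection theorem of Frankl and Rödl [8]: a large set of samples and a large set of weight vectors cannot avoid prescribed inner products.

*Lemma 2:* Let $f$ be rich at $t$, let $s=\Lambda^{20}/\rho(t)$, and let $g$ have independent coordinates of density $\chi$. For all $x$ outside a set of $P$-probability at most $3\beta$,

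$$\Pr{}_g\big(f(x+sg)\ne0\big)\ge1/9.$$

The proof is in Appendix II. The zero set of $f$ thus has holes at scale $s$. Different values of $t$ give holes at different scales, and their effects multiply.

*Theorem 1:* Let $S$ be any set of at most $(1-\varepsilon)D$ points. With probability at least $1-2^{-N^{0.04}}$, a random sample is isolated from $S$ at cost $2^{KN}$ using outer units only.

The proof is in Appendix III. This error probability is too large for a union bound over exponentially many samples. We reduce it with the reserve units, whose hyperplanes are exponentially closer together than the outer ones. The next lemma controls their spacing.

*Lemma 3:* There is a constant $\gamma>0$ with the following property. Let $N^{0.04}\le k\le\gamma N$ and $N-N^{0.02}\le N'\le N$, and put $r=2^{-N+k/2}$. Let $x_1,\dots,x_{N'}$ be independent with density $h$. Let $U\subset\mathbb R/\mathbb Z$ be the set of points at distance more than $r$ from every sum $\pm x_1\pm\dots\pm x_{N'}$. Then its measure satisfies

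$$\mathbf E|U|\le2^{-ck^2}+32^{-N}.$$

*Theorem 2:* Let $S$ consist of $m\le(1-\varepsilon)D$ random samples. With probability at least $1-8^{-N}$, a further random sample is isolated from $S$ at cost $2^{KN}$.

These two statements are proved in Appendixes IV and V.

### C. Probability of Error for All Samples

*Theorem 3:* There is a constant $K$ such that, for $L\ge2^{KN}$, each of the following holds with probability at least $1-2^{-N}$.

1. If $M\le(1-\varepsilon)D$, the networks (1) implement all dichotomies of $M$ random samples.
2. If $M\le(2-\varepsilon)D$, they implement a random dichotomy of $M$ random samples.

*Proof:* For the first statement, apply Theorem 2 to each sample. Except with probability $M8^{-N}$, there are combinations $f_i$ of cost $2^{O(N)}$ with $f_i(X_i)=1$ and $f_i(X_j)=0$ for $j\ne i$. Then $\sum y_if_i$ satisfies (4).

For the second statement we use the reverse Sauer inequality [4]. Call a set $\sigma$ of coordinates *free* for $\mathcal F\subset\{\pm1\}^n$ if $\mathcal F$ contains a subcube whose varying coordinates are exactly $\sigma$. The inequality says that there are at most $|\mathcal F|$ free sets.

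To verify it, split $\mathcal F$ by the last coordinate into $\mathcal F^\pm\subset\{\pm1\}^{n-1}$. A free set omitting $n$ is free for $\mathcal F^+\cup\mathcal F^-$. A free set containing $n$ is, after deletion of $n$, free for $\mathcal F^+\cap\mathcal F^-$. The sizes of these two families add to $|\mathcal F|$, so induction applies.

Let $B$ be the cost in Theorem 2 with $\varepsilon/4$ in place of $\varepsilon$. Let $\mathcal F_i$ consist of the sign vectors $(z_j)_{j\ne i}$ for which some combination $f_i$ of cost at most $B$ satisfies

$$f_i(X_i)=1,\qquad z_jf_i(X_j)\ge0\quad(j\ne i).$$

If $X_i$ is isolated from $\{X_j:j\in\sigma\}$ at cost $B$, then $\sigma$ is free for $\mathcal F_i$. A uniformly random $\sigma$ has at most $(1-\varepsilon/4)D$ elements except with probability $e^{-cD}$. Therefore

$$\mathbf E|\mathcal F_i|/2^{M-1}\ge1-8^{-N}-e^{-cD}.$$

The vector $(y_iy_j)_{j\ne i}$ is uniform and independent of the samples. With probability at least $1-2^{-N}$, it therefore belongs to $\mathcal F_i$ for every $i$. For the corresponding combinations $f_i$, the sum $\sum y_if_i$ satisfies (4). Q.E.D.

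## IV. Evaluation of the Upper Bound

The upper bound comes from the inequality $|w\cdot x|\le\|x\|_1$. Units with thresholds beyond $(1+\varepsilon)\mu N$ are constant on almost all the samples.

*Theorem 4:* Allow networks (1) of every width. Each of the following holds with probability at least $1-e^{-cD}$.

1. If $M\ge(1+\varepsilon)D$, some dichotomy of $M$ random samples is not implemented.
2. If $M\ge(2+\varepsilon)D$, a random dichotomy of $M$ random samples is not implemented.

*Proof:* Keep only the samples with $\|X_i\|_1<(1+\varepsilon/8)\mu N$. Each is kept with probability $1-o(1)$. Except with probability $e^{-cD}$, their number $M'$ is at least $(1+\varepsilon/2)D$ in the first case and $(2+\varepsilon/2)D$ in the second.

Units with $|t|\ge(1+\varepsilon/8)\mu N$ are constant on these samples. Almost surely, the units $(w,t)$ and $(-w,-t)$ have opposite outputs on all of them. The output vectors of all units, together with the constant vector, therefore span a subspace of $\mathbb R^{M'}$ of dimension $d\le(1+\varepsilon/7)D$.

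If a dichotomy is implemented, subtracting $\frac12$ from the inner sum in (1) shows that this subspace meets the corresponding open orthant. A $d$-dimensional subspace meets at most $2\sum_{i<d}\binom{M'-1}{i}$ open orthants [5]. This number is less than $2^{M'}$ in the first case, and at most $e^{-cD}2^{M'}$ in the second. Q.E.D.

*Corollary 1:* $C_\infty=(2+o(1))\min(\mu,R)\,N2^N$.

## V. Networks with More Layers

Call two points *indistinguishable* if every first-layer unit gives them the same output. No later layer can separate such points.

*Lemma 4:* If $R\ge b$, two independent samples are indistinguishable with probability at most $(K/N)^{2N}$.

The proof is in Appendix VI.

*Theorem 5:* There are constants $c,K>0$ such that each of the following holds with probability at least $1-2^{-N}$.

1. If $R\ge b$ and $M\le(cN)^N$, all dichotomies of $M$ random samples are implemented by networks with two hidden layers, binary weights, and integer thresholds. The second-layer thresholds are unrestricted in range.
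2. If $M\ge(KN)^N$, a random dichotomy is implemented by no network whose first layer has binary weights and integer thresholds, whatever the later layers compute from its outputs.

*Proof:* For the first statement, Lemma 4 and a union bound make all pairs of samples distinguishable. Use all $n$ units with $|t|\le bN$ as the first layer.

For each positive sample, take a second-layer unit whose weights are the first-layer outputs on that sample and whose threshold is $n-1$. It fires on that sample only. Add equally many units that always fire, and give all output weights the value $+1$. The output sum is $2$ on positive samples and $0$ on negative ones. If there is no positive sample, use a constant network.

For the second statement, choose integers $a$ and $q>0$ such that $h\ge c$ on $[(a-1)/q,(a+1)/q]$. Consider the open cube of side $1/(qN)$ centered at

$$x^*=\Big(\frac aq+\frac1{2q},\ \frac aq,\ \dots,\ \frac aq\Big).$$

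Every $w\cdot x^*$ is an odd multiple of $1/(2q)$, and $|w\cdot(x-x^*)|<1/(2q)$ on the cube. Hence $w\cdot x$ is never an integer there, and all points of the cube are indistinguishable.

The cube has probability at least $(c/qN)^N$. For large $K$, it receives samples with both labels except with probability less than $2^{-N}$. Q.E.D.

## VI. Conclusion

We have determined how many random samples two-layer networks with binary weights and integer thresholds can store when their size is unrestricted:

$$C_\infty=(2+o(1))\min(\mu,R)\,N2^N.$$

All dichotomies can be implemented up to half this number. The class therefore behaves like one analog neuron with a weight for each hyperplane whose threshold is within reach of a typical sample. By rescaling the inputs, halving the step between permitted thresholds doubles $C_\infty$. Additional layers raise the limit to $(\Theta(N))^N$, at which point samples begin to collide in the first layer.

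The least width that achieves saturation remains open. Theorem 3 shows that $L=D^{O(1)}$ suffices for each fixed $\varepsilon$. In the other direction, $L=\Omega(D)$ is necessary: there are $O(D)$ distinct signed units on $[-b,b]^N$, and they form only $2^{o(D)}$ multisets of size $o(D)$.

## Appendix I
## Proof of Lemma 1

Write $\lambda=\lambda(t)$, $\rho=\rho(t)$, and

$$\Pi(x)=\sum_we^{\lambda w\cdot x}=\prod_i2\cosh\lambda x_i.$$

Call $x$ *regular* if $|\ln\Pi(x)-N\psi(\lambda)|\le N^{0.8}$. By (3), a sample is regular except with probability $e^{-cN^{0.6}}$. Let $E$ be the set of regular $x$ with $F_\Theta(x)<\rho/\Lambda$. We assume $P(E)\ge\beta$ and derive a contradiction.

Draw $x$ from $P$, and then draw $w$ with probability $e^{\lambda w\cdot x}/\Pi(x)$. Since $h$ is even, $w$ is uniform. Given $w$, the coordinates of $x$ are independent with densities $h(x_i)(1+w_i\tanh\lambda x_i)$, and $w\cdot x$ has mean $t$. Define

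$$p(w)=\Pr(x\in E\mid w),\qquad G_w(u)=\mathbf E[1_E(x)\chi_\Theta(w\cdot x-u)\mid w].$$

Below, "most $w$" means all but a fraction $o(1)$.

*Part I. A Lower Bound at One Point:* Flipping one coordinate of $w$ changes $\ln p(w)$ by at most $2\lambda b$. Also, $p(w)\ge\beta/2$ with probability at least $\beta/2$. Hence (3) gives $\mathbf E\ln p(w)\ge-KN^{0.55}$. A second use of (3) gives $p(w)\ge e^{-N^{0.6}}$ for most $w$.

Given $w$, the event $|w\cdot x-t|>T-1$ has probability at most $e^{-cN^{0.7}}$. For most $w$, the integral of $G_w$ over $[t-T,t+T]$ is therefore at least $p(w)/2$. Some $u_w$ in this interval then satisfies

$$G_w(u_w)\ge e^{-2N^{0.6}}. \tag{6}$$

*Part II. Smoothness:* Let $\Gamma_w(\xi)=\mathbf E[1_E(x)e^{i\xi w\cdot x}\mid w]$. As a function of $w$, this is the image of $1_E$ under the $N$th tensor power of an operator from $L^2(h)$ to $L^2(\{\pm1\})$, the latter with uniform measure. With $\eta=\tanh\lambda x$, that operator has kernel

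$$e^{i\xi wx}(1+w\eta)=(\cos\xi x+i\eta\sin\xi x)+w(\eta\cos\xi x+i\sin\xi x).$$

The first bracket is even in $x$ and the second is odd, so they are orthogonal. The squared operator norm is consequently

$$1-\min\big\{\mathbf E[(1-\eta^2)\sin^2\xi x],\ \mathbf E[(1-\eta^2)\cos^2\xi x]\big\}\le1-c\min(\xi^2,1).$$

The inequality uses $1-\eta^2\ge c$, Taylor expansion near $\xi=0$, and continuity and the Riemann–Lebesgue lemma elsewhere. It follows that

$$\mathbf E_w|\Gamma_w(\xi)|\le e^{-cN\min(\xi^2,1)}.$$

Fourier inversion gives

$$G_w(u)=\frac1{2\pi}\int e^{-i\xi u}\,\Gamma_w(\xi)\,\hat\chi(\Theta\xi)\,d\xi,$$

where $0\le\hat\chi\le1$ and $\int\hat\chi=2\pi$. Write $G_w=G^0_w+G^1_w$, with $G_w^0$ the contribution of $|\xi|\le1$. Both parts are real. Put $n=\lceil N^{0.75}\rceil$. Then

$$\mathbf E_w\sup|G_w^1|\le e^{-cN}/\Theta,\qquad \mathbf E_w\sup|(G_w^0)^{(n)}|\le\sup_\xi|\xi|^ne^{-cN\xi^2}.$$

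By Markov's inequality, most $w$ satisfy

$$\sup|G^1_w|\le e^{-cN},\qquad \sup|(G^0_w)^{(n)}|\le(Kn/N)^{n/2}. \tag{7}$$

*Part III. A Lower Bound at Most Integers:* Take $w$ satisfying (6) and (7). Suppose $G_w\le e^{-N^{0.8}}$ at $n$ integers of $[t,t+T)$. Lagrange interpolation at these integers, with its remainder term, gives

$$|G^0_w(u_w)|\le2n(2T)^ne^{-N^{0.8}}+\frac{(2T)^n}{n!}\Big(\frac{Kn}N\Big)^{n/2}.$$

The first term is at most $e^{-n}$. The second is at most $(KT/\sqrt{nN})^n\le e^{-n}$. Together with (7), this contradicts (6).

Since $n=o(T)$, we conclude that $G_w(t')>e^{-N^{0.8}}$ for all but $o(T2^N)$ units with $t'\in[t,t+T)$. Let $\mathcal H'$ be the part of the support with thresholds in this interval. Richness gives

$$2^{-N}\sum_{(w,t')\in\mathcal H'}G_w(t')\ge e^{-N^{0.8}}.$$

On the other hand, the left side equals

$$\int_E\sum_{(w,t')\in\mathcal H'}\frac{e^{\lambda w\cdot x}}{\Pi(x)}\chi_\Theta(w\cdot x-t')\,dP(x).$$

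By the definition of $E$, this is at most

$$e^{\lambda(t+T)-N\psi(\lambda)+N^{0.8}}\,\frac\rho\Lambda=\frac{e^{\lambda T+N^{0.8}}}{\Lambda}<e^{-N^{0.8}},$$

a contradiction. Q.E.D.

## Appendix II
## Proof of Lemma 2

Part I shows that the density of hyperplanes remains nearly constant down to a much finer resolution than $\Theta$. Part II finds short segments crossed by exactly one hyperplane.

*Part I:* Write $\rho=\rho(t)$. Let $y=x+g'/\Lambda$, where $x$ has law $P$ and $g'$ is an independent copy of $g$. The law of $y$ is within $O(N/\Lambda)$ of $P$ in total variation, so we may work with $y$ in place of $x$.

Fix a regular $x$. Only outer units with $t'\ge t$ and $|w\cdot x-t'|<\frac12$ will matter. No two of them have equal or opposite weight vectors, and their number is at most

$$e^{-\lambda(t-1/2)}\Pi(x)\le\Lambda\rho.$$

For $w\ne\pm w'$, the variables $(w+w')\cdot g/2$ and $(w-w')\cdot g/2$ are independent. Each has a density that is at most $1$ and is $1$-Lipschitz. Thus, for every $\sigma>0$:

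- **(a)** The density of $\sigma w\cdot g$ is at most $1/\sigma$ and has Lipschitz constant at most $1/\sigma^2$.
- **(b)** The joint density of $(\sigma w\cdot g,\sigma w'\cdot g)$ has Lipschitz constant $O(1/\sigma^3)$.

Let $n_r(y)$ count the outer units with $t'\ge t$ and $|w\cdot y-t'|\le r$. By (a),

$$\mathbf E[n_r(y)\mid x]\le2r\Lambda^2\rho\qquad(0<r\le\tfrac14). \tag{8}$$

Put $\theta=\Lambda^7/\rho$ and $z=y+sg$. By (5), $Ns+\theta\le\Theta$. Write

$$F_\theta(z)-F_\Theta(y)=\sum_H\Delta_H,\qquad \Delta_H=\chi_\theta(w\cdot z-t')-\chi_\Theta(w\cdot y-t').$$

Property (a) gives $\mathbf E\Delta_H^2\le2\Lambda/\theta$.

For $H\ne H'$, condition on $g$ and expand $\Delta_H\Delta_{H'}$ into four products. The expectation of each product is an average of the joint density of $(w\cdot y,w'\cdot y)$ over points within $O(\Theta)$ of the pair of thresholds. The four signs sum to zero, so (b) gives $|\mathbf E\Delta_H\Delta_{H'}|=O(\Theta\Lambda^3)$. Hence

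$$\mathbf E\big[(F_\theta(z)-F_\Theta(y))^2\mid x\big]\le\frac{2\Lambda^2\rho}\theta+O(\Lambda^5\rho^2\Theta)=O(\rho^2\Lambda^{-5}). \tag{9}$$

Now use Lemma 1, and apply Markov's inequality to (8) and (9). Outside a set of probability $2\beta+o(\beta)$, under either the law of $y$ or $P$,

$$\nu:=F_\Theta(y)\ge\rho/\Lambda,\qquad n_{2Ns}(y)\le\Lambda^{23},\qquad \mathbf E_g\big(F_\theta(z)/\nu-1\big)^2\le\Lambda^{-2}. \tag{10}$$

*Part II:* Fix $y$ satisfying (10), and put $r=1/(2\nu)\le\Lambda/\rho$. Let $e_1$ be the first coordinate vector. Let $Y$ count the units in the support of $f$ whose outputs differ at $z$ and $z+re_1$.

A unit is counted exactly when $w\cdot z$ lies in a certain interval of length $r$ with one endpoint at its threshold. Only the units counted by $n_{2Ns}(y)$ contribute to $Y$ or $F_\theta(z)$. Comparing each interval with the kernel $r\chi_\theta$ by means of (a) and (b), we obtain

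$$\mathbf EY\ge r\,\mathbf EF_\theta(z)-O(r\Lambda^{23}\theta/s^2)=\tfrac12-o(1),$$

$$\mathbf EY(Y-1)\le r^2\,\mathbf EF_\theta(z)^2+O(r^2\Lambda^{46}\theta/s^3)=\tfrac14+o(1).$$

The two error terms are $O(\Lambda^{-9})$ and $O(\Lambda^{-5})$. Therefore

$$\Pr(Y=1)\ge\mathbf EY-\mathbf EY(Y-1)\ge\tfrac14-o(1).$$

When $Y=1$, the values $f(z)$ and $f(z+re_1)$ differ, so one of them is nonzero. The laws of these two points differ by $O(r/s)=o(1)$ in total variation. Hence $\Pr(f(z)\ne0)\ge\frac18-o(1)$. Q.E.D.

## Appendix III
## Proof of Theorem 1

*Part I. Rich Combinations Vanishing on $S$:* We use the pigeonhole argument of Siegel's lemma. Let $A=\lceil(2D)^{4/\varepsilon}\rceil$. Call a nonzero integer combination of outer units a *relation* if it vanishes on $S$ and its coefficients are at most $A$ in absolute value.

Any $n=\lceil(1-3\varepsilon/4)D\rceil$ outer units contain the support of a relation. Indeed, their $(A+1)^n$ combinations with coefficients in $\{0,\dots,A\}$ have at most $(2D(A+1))^{|S|}<(A+1)^n$ different restrictions to $S$. Two of them agree on $S$, and their difference is a relation.

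Order the outer units by increasing threshold, breaking ties arbitrarily. Call a unit a *pivot* if it comes first in the support of some relation. No relation is supported on nonpivots, so there are fewer than $n$ of these. Since there are at least $(1-\varepsilon/2)D-2^N$ outer units, at least $\varepsilon D/5$ are pivots.

Divide the outer thresholds into consecutive windows of length $T$, discarding an incomplete one. At least $cN/T$ windows contain $\varepsilon T2^N/10$ or more pivots each. Taking every $\lceil N^{0.1}\rceil$th such window gives left endpoints $t_1>\dots>t_J$ with

$$t_j-t_{j+1}\ge N^{0.95},\qquad cN^{0.05}\le J\le N. \tag{11}$$

For window $j$, start from zero and visit its pivots in order. Whenever the current pivot has coefficient zero, add a relation that begins with it. This leaves earlier coefficients unchanged. The result $f_j$ vanishes on $S$, is rich at $t_j$, and has cost at most $AD^2=2^{O(N)}$.

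*Part II. Their Common Zeros:* Put $s_j=\Lambda^{20}/\rho(t_j)$. Let $z_0$ have law $P$, and let $z_j=z_{j-1}+s_jg_j$ with independent copies $g_j$ of $g$. By (5), the law of each $z_j$ is within $e^{-cN}$ of $P$ in total variation. Conditioning successively and applying Lemma 2 gives

$$\Pr(f_j(z_j)=0\text{ for all }j)\le(8/9)^J+4J\beta.$$

For $j<J$ we have $\|z_J-z_j\|_1\le2Ns_{j+1}$. So $f_j(z_J)\ne f_j(z_j)$ requires $n_{2Ns_{j+1}}(z_j)\ge1$, in the notation of Appendix II with $t=t_j$. The laws of $z_j$ and $y$ are within $O(N/\Lambda)$ of each other. By (8), (5), and (11), this event therefore has probability at most

$$4N\Lambda^{22}\frac{\rho(t_j)}{\rho(t_{j+1})}+e^{-cN^{0.6}}+O(N/\Lambda)\le\beta.$$

Replacing the law of $z_J$ by $P$, we find that all the $f_j$ vanish at a random sample with probability at most

$$(8/9)^J+6J\beta\le2^{-N^{0.04}}.$$

Each $f_j$ takes integer values, so any nonzero value isolates the sample. Q.E.D.

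## Appendix IV
## Proof of Lemma 3

We expose the summands one at a time, as Lueker [12] does for random subset sums. Let $U_i$ be the set defined like $U$ from the first $i$ summands. We use repeatedly that $x_i$ modulo $1$ has a bounded density.

*Part I. Halving:* Let $\nu_i$ be the density on $\mathbb R/\mathbb Z$ of a randomly signed sum of $x_1,\dots,x_i$ plus a uniform variable on $[-r,r]$. Its squared Fourier coefficients are

$$a_i(q)=\Big(\frac{\sin2\pi qr}{2\pi qr}\Big)^2\prod_{l\le i}\cos^2(2\pi qx_l),\qquad q\ne0.$$

Put $V_i=\sum_{q\ne0}a_i(q)=\int(\nu_i-1)^2$. Then $|U_i|\le V_i$, the sequence $V_i$ is nonincreasing, and $V_0\le2^{N-k/2}$.

Choose a constant integer $p\ge4$ such that $\mathbf E\cos^{2p}(2\pi qx_1)\le2^{-20}$ for all $q\ne0$, and take $\gamma\le1/p$. Except with probability $64^{-N}$,

$$\max_{q\ne0}a_i(q)\le2^{-N/p}\quad\text{for all }i\ge N/2. \tag{12}$$

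Indeed, for $|q|\le4^N$, Markov's inequality for $a_{\lceil N/2\rceil}(q)^p$ bounds the failure probability by $2^{-9N}$. For larger $|q|$, the first factor of $a_i(q)$ is already at most $4^{-N}$.

Call step $i$ *bad* if

$$\max_qa_{i-1}(q)\le2^{-N/(2p)}V_{i-1}\quad\text{and}\quad V_i>\tfrac12(1+1/N)V_{i-1}.$$

We have $V_i-\frac12V_{i-1}=\frac12\sum_qa_{i-1}(q)\cos(4\pi qx_i)$. By orthogonality under the uniform measure and the density bound, its conditional second moment is at most $KV_{i-1}\max_qa_{i-1}(q)$. Each step is thus bad with conditional probability at most $KN^22^{-N/(2p)}$. Except with probability $64^{-N}$, fewer than $13p$ steps are bad.

Let $i_1=N-\lceil k/4\rceil$ and $b_i=2^{N-k/2-i}$. On the event (12),

$$\max_qa_{i-1}(q)\le2^{-N/(2p)}b_i\qquad(1\le i\le i_1).$$

For $i\le\lceil N/2\rceil$ this follows from $b_i\ge2^{N/4}$. For larger $i$ it follows from (12) and $b_i\ge2^{-N/(2p)}$.

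At each step, therefore, either $V_{i-1}<b_i$, or the step is bad, or $V_i\le\frac12(1+1/N)V_{i-1}$. If $\ell_i$ is the number of bad steps so far, induction gives

$$V_i\le2^{\ell_i}(1+1/N)^ib_i.$$

Hence $|U_{i_1}|\le K2^{-k/4}$ except with probability $32^{-N}$.

*Part II. Squaring:* Since $U_{i+1}=(U_i+x_{i+1})\cap(U_i-x_{i+1})$, we have

$$|U_{i+1}|\le|U_i|,\qquad \mathbf E\big[|U_{i+1}|\ \big|\ x_1,\dots,x_i\big]\le K|U_i|^2.$$

Given $|U_{i_1}|\le K2^{-k/4}$, each remaining step multiplies the expected measure by at most $K2^{-k/4}$. There are $N'-i_1\ge k/5$ such steps, which give the bound $2^{-ck^2}$. Q.E.D.

## Appendix V
## Proof of Theorem 2

The reserve units are introduced in $100$ rounds. Put $n=\lceil N^{0.01}\rceil$. Group the first $200n$ coordinates into pairs, and the pairs into $100$ blocks of $n$ pairs. Let $x'$ denote the remaining $N'=N-200n$ coordinates.

A unit *splits* a pair if its two weights on that pair differ. For $0\le j\le100$, let $\mathcal U_j$ consist of the outer units and all units with $|t|\le\kappa N$ that split no pair in a block later than $j$.

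Let $B_0$ be the cost in Theorem 1, and put $B_j=(1+m)(1+mB_{j-1})$. Thus $B_{100}=2^{O(N)}$. Let $p_j$ be the probability that the further sample is not isolated from $S$ at cost $B_j$ using $\mathcal U_j$.

We prove that, for a sufficiently small constant $\gamma\le\frac14$ and all $N^{0.04}\le k\le\gamma N$,

$$p_{j-1}\le2^{-k}\quad\Longrightarrow\quad p_j\le2^{-nk/4}+16^{-N}. \tag{13}$$

Theorem 1 starts the iteration with $k=N^{0.04}$. Each round replaces $k$ by $\min(\gamma N,nk/5)$. After $99$ rounds $k=\gamma N$, and the last round gives $p_{100}\le8^{-N}$.

*Part I. Combinations Vanishing on $S$:* Choose a smallest $Z\subset S$ such that each sample of $S\setminus Z$ is isolated from the rest of $S\setminus Z$ at cost $B_{j-1}$ using $\mathcal U_{j-1}$.

Removing every sample that is not isolated from all the others is one admissible choice, so $\mathbf E|Z|\le mp_{j-1}$. Changing one sample changes $|Z|$ by at most one. By (3), except with probability $32^{-N}$,

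$$|Z|\le m2^{-k}+2^{0.6N}\le KN2^{N-k}.$$

Fix such an $S$.

Call a unit *new* if $|t|<\varepsilon\kappa N/4$, its weights are $(+1,-1)$ on one pair of block $j$, and they are $(+1,+1)$ on all other pairs. Its weights on $x'$ are arbitrary. New units belong to $\mathcal U_j$.

For each new unit $H$, subtract from $\varphi_H$ a combination from $\mathcal U_{j-1}$ that agrees with it on $S\setminus Z$. Using the isolating combinations, we obtain $\tilde f_H$ of cost at most $1+mB_{j-1}$ that vanishes on $S\setminus Z$.

Among the restrictions of the $\tilde f_H$ to $Z$, choose a basis of their span with maximal volume. Let $\mathcal I$ be its set of units, so that $|\mathcal I|\le|Z|$. By Cramer's rule, every other restriction has coefficients in $[-1,1]$ in this basis. Subtracting once more, we obtain for every new $H\notin\mathcal I$

$$f_H=\varphi_H+(\text{a combination from }\mathcal U_{j-1}\cup\mathcal I),\qquad f_H=0\text{ on }S, \tag{14}$$

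with cost at most $B_j$.

*Part II. Volume of the Points That Are Not Isolated:* Fix the coordinates outside block $j$ and the sum of each pair in block $j$. The resulting *slice* of $[-b,b]^N$ is a box, parametrized by the differences $u_1,\dots,u_n$ within these pairs.

Call a hyperplane a *wall* if it belongs to a unit of $\mathcal I$, or if it has the form $w\cdot x=t$, with $w$ binary and $t$ an integer with $|t|\ge\varepsilon\kappa N/4$, and meets the slice.

On the slice, $w\cdot x$ varies by only $O(n)$. Applying (3) to a uniform $w$ shows that there are at most $O(n)2^Ne^{-cN}\le2^{(1-\gamma)N}$ walls of the second kind. Since $\ell$ hyperplanes cut $\mathbb R^n$ into at most $(\ell+1)^n$ regions, the walls cut the slice into at most $(KN2^{N-k})^n$ regions. Every unit of $\mathcal U_{j-1}\cup\mathcal I$ is constant on each region.

Let $\Sigma=\{t-w'\cdot x':t\in\mathbb Z,\ w'\in\{\pm1\}^{N'}\}$. Let $a_q$ be the sum of all paired coordinates except those of pair $q$ of block $j$. Both $\Sigma$ and $a_q$ are fixed on the slice.

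Suppose two points of one region have $u_q+a_q$ in different gaps of $\Sigma$. They are then separated by a hyperplane with the weights of a new unit and an integer threshold. This hyperplane is not a wall, so it belongs to a new unit $H\notin\mathcal I$. By (14), the values of $f_H$ at the two points differ by $2$. At least one of the points is therefore isolated.

Up to a null set, the nonisolated points of each region thus lie in a single box whose sides are translates of gaps of $\Sigma$.

Take $r$ and $U$ as in Lemma 3. The gaps longer than $4r$ have total length at most $2|U|$ in each period. Under $P$, the variable $u_q$ is independent of $(a_q,x')$ and has a bounded density of bounded support. The probability that some $u_q+a_q$ falls in such a gap is therefore at most $Kn\,\mathbf E|U|$.

In every slice, the other nonisolated points have volume at most $(KN2^{N-k})^n(4r)^n$. The sums and differences in block $j$ have joint density at most $K^n$, and the sums range over a set of volume at most $K^n$. Integrating over the slices and using Lemma 3 gives

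$$p_j\le(KN2^{-k/2})^n+Kn\big(2^{-ck^2}+32^{-N}\big)+32^{-N}.$$

Since $k\ge N^{0.04}$, this implies (13). Q.E.D.

## Appendix VI
## Proof of Lemma 4

*Part I. Reduction to Subset Sums:* Write the two samples as $z-u$ and $z+u$. If they are indistinguishable, then

$$\operatorname{dist}(w\cdot z,\mathbb Z)\ge|w\cdot u|\quad\text{for all }w\in\{\pm1\}^N. \tag{15}$$

In particular, $\sigma=\|u\|_1\le\frac12$. The joint density of $(z,u)$ is at most $K^N$, the point $z$ lies in $[-b,b]^N$, and (15) depends only on $z$ modulo $1$. The probability in question is therefore at most

$$K^N\int_{\|u\|_1\le1/2}\pi(u)\,du, \tag{16}$$

where $\pi(u)$ is the probability of (15) for $z$ uniform on $(\mathbb R/\mathbb Z)^N$.

Fix $u\ne0$, and put $w^0_i=\operatorname{sgn}u_i$ and $\zeta_i=2w^0_iz_i$. The $\zeta_i$ are independent and uniform on the circle. Flipping the weights of $w^0$ on a set $A$ shows that (15) implies

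$$\operatorname{dist}\Big(\sum_{i\in A}\zeta_i,\ w^0\cdot z\Big)\ge\frac\sigma2\quad\text{whenever}\quad\sum_{i\in A}|u_i|\le\frac\sigma4. \tag{17}$$

*Part II. Growth Under One Translation:* For a finite union $I$ of closed arcs with measure $p\in(0,1)$, define

$$g(\zeta)=\frac{|(I+\zeta)\setminus I|}{p(1-p)}\in[0,2].$$

This function is continuous and subadditive, and it has mean $1$.

Raikov's inequality [15] states that $|A+B|\ge\min(1,|A|+|B|)$ for nonempty compact subsets of the circle. If $\{g\le\theta\}$ has measure $\alpha>0$, its $\lceil1/\alpha\rceil$-fold sum thus has full measure. Subadditivity gives $1\le\lceil1/\alpha\rceil\theta\le2\theta/\alpha$. Hence

$$\Pr(g\le\theta)\le2\theta,\qquad \mathbf Ee^{-ag}\le2/a\quad(a>0). \tag{18}$$

Replacing $I$ by $I\cup(I+\zeta)$ increases $\ln\frac p{1-p}$ by

$$\ln\frac{1+g(1-p)}{1-gp}\ge\ln(1+g)\ge g/2. \tag{19}$$

*Part III. The Growth Process:* Put $Q=6\ln(2/\sigma)$ and start with $I=[-\sigma/4,\sigma/4]$. At step $i$, compute $g_i=g(\zeta_i)$ for the current $I$. If $g_i\ge4Q|u_i|/\sigma$, accept $i$ and replace $I$ by $I\cup(I+\zeta_i)$. Otherwise leave $I$ unchanged. Stop if $|I|>1-\sigma/2$, and in that case set all later $g_i=\infty$.

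By (19), the accepted $g_i$, including one that causes a stop, sum to at most $4\ln(2/\sigma)+2\le Q$. The accepted indices therefore satisfy $\sum|u_i|\le\sigma/4$.

On the event (17), the set $I$ consequently always misses an open arc of length $\sigma/2$ around $w^0\cdot z$, and the process never stops. The rejected $g_i$ sum to at most $4Q$, so $\sum_{i\le N}g_i\le5Q$. Applying (18) conditionally at each step, with $a=N/(5Q)$, gives

$$\pi(u)\le e^N(10Q/N)^N\le\big(K\ln(2/\sigma)/N\big)^N.$$

The set $\{\|u\|_1\le\sigma\}$ has volume $(2\sigma)^N/N!$. Since $\sigma\ln(2/\sigma)\le1$, the expression (16) is at most

$$\Big(\frac KN\Big)^N\frac{2^N}{(N-1)!}\int_0^{1/2}\sigma^{N-1}\ln^N(2/\sigma)\,d\sigma\le\Big(\frac KN\Big)^{2N}.$$

Q.E.D.
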